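# Gradient Descent Finds the Global Optimum of Model-Agnostic Meta-Learning Beyond the Lazy Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptation is indispensable in meta-learning when different subtasks give different labels to the same inputs. In this case, the known global optimality guarantees for model-agnostic meta-learning (MAML) with nonlinear networks either do not apply or contain an uncontrolled approximation error. We prove that MAML reaches the global optimum for wide two-layer ReLU networks with a symmetric random initialization, when the subtasks are closed under relabeling. The algorithm is plain gradient descent, without noise, regularization, or projection. For regression with the same data at both levels, the meta-objective converges to zero at a fixed width, which is polynomial for well-separated inputs. For multi-way few-shot classification with held-out queries, it falls below any prescribed level once the width is large enough, even for random inputs with an arbitrary division into classes. Neither result is a lazy-training result. At width $m$, the parameter must travel a distance of order $\sqrt m$, and for a fixed stepsize and accuracy, order $m$ iterations are necessary and sufficient.

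## 1 Introduction

MAML (Finn et al., 2017) trains an initial parameter so that one gradient step on a subtask yields a good predictor for that subtask. With a neural network, the resulting meta-objective is nonconvex, and a basic question is whether gradient descent minimizes it.

Wang, Cai, Yang and Wang (2020) study this question for wide two-layer ReLU networks and subtasks that share an input distribution. They bound the optimality gap of a stationary point near the initialization. Their bound contains the error of approximating an auxiliary function, which depends on the unknown optimum, and this error is not shown to be small. Wang, Sun and Li (2020) prove convergence to zero loss when a limiting "meta kernel" is positive definite. That kernel does not depend on the labels, so it is singular as soon as two subtasks have the same inputs.

Such conflicts are built into few-shot learning. Each episode assigns labels to classes at random, which prevents a single predictor from solving all subtasks without adapting (Yin et al., 2020). We show that, with conflicting labels, the stationary points near the initialization are in general not close to optimal. We also show that gradient descent leaves that region after a number of iterations proportional to the width, and then reaches the global optimum.

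**Challenge.** The usual tools for wide networks do not give such a result.

- The tangent kernel has to change by a constant amount, so the network cannot be linearized at its initialization.
- The general global convergence theorems of mean-field theory either assume that the flow converges or inject noise. Without noise, the neurons needed later in training may have been lost earlier.
- The meta-objective is discontinuous. Moreover, a neuron near a kink of the ReLU can receive a gradient that is $\sqrt m$ times the typical one.

**Contribution.** We prove three theorems.

1. For regression with the same risk at both levels, as in Wang, Cai, Yang and Wang (2020), the meta-objective is summable along the iterates (Theorem 3.2).
2. For few-shot classification with the cross-entropy loss, MAML attains any prescribed optimality gap (Theorem 4.3).
3. No parameter within a small multiple of $\sqrt m$ of the initialization does appreciably better than the initial tangent kernel, and leaving this ball takes order $m$ iterations (Theorem 5.1).

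The proofs do not identify a limiting dynamics. We show that a neuron with a fixed activation pattern performs a multiplicative update of its output weight. This yields a regret bound against every kernel built from patterns that survive training. We then prove that enough patterns survive. In classification, the large gradients at the kinks are the reason: they act as perceptron updates that lock the useful patterns in place.

**Related Work.** Finn et al. (2019) treat strongly convex subtasks. Fallah et al. (2020) and Ji et al. (2022) prove convergence to stationary points. Molybog and Lavaei (2020) give conditions for a benign landscape and examples with spurious minima. Collins et al. (2022) prove that MAML learns representations in linear networks. The closest results are the two discussed above, together with Wang, Wang, Sun and Li (2022). All three work in the lazy regime (Jacot et al., 2018; Chizat et al., 2019), in which features are not learned over a fixed number of iterations (Yang and Hu, 2021).

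For ordinary supervised learning, Chizat and Bach (2018) show that the mean-field flow is globally optimal if it converges. Chizat (2022b) and Nitanda et al. (2022) obtain convergence rates under Langevin noise, and Takakura and Suzuki (2024) use that approach to learn kernels.

We borrow several ideas. The link between squared weights and multiplicative updates appears in Amid and Warmuth (2020) and Chizat (2022a). Norm identities for homogeneous networks appear in Du et al. (2018), and convex programs over activation patterns in Pilanci and Ergen (2020). Phuong and Lampert (2021) analyze invariant cones of neurons for orthogonally separable data. Our locking argument adapts the classical analyses of the relaxation method and the perceptron (Agmon, 1954; Novikoff, 1962).

**Notation.** We write $[n]=\{1,\dots,n\}$, use $\mathbb E_i$ for the average over $i\in[n]$, and use $\|\cdot\|$ for the Euclidean or operator norm. For a tuple of vectors $q=(q_j)_j$, we set $\|q\|_1=\sum_j\|q_j\|$. A matrix $K$ acts on such a tuple by $(Kq)_j=\sum_lK_{jl}q_l$. Throughout, $\sigma(u)=\max\{u,0\}$ and $\varepsilon=m^{-1/2}$.

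## 2 Background

This section defines the subtasks, the network, and the algorithm.

### 2.1 Meta-Learning

Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct unit vectors, where $N\ge2$. Subtask $i\in[n]$ has a nonempty support set $S_i\subseteq[N]$, a nonempty query set $Q_i\subseteq[N]$, and labels $y_{ij}$ for $j\in S_i\cup Q_i$. We consider two settings. Each has an output space $\mathcal Y$, a group $\mathcal G$ of relabelings, and unit vectors $a_1,\dots,a_H\in\mathcal Y$.

- **Regression.** Here $\mathcal Y=\mathbb R$, the labels lie in $[-1,1]$, and $\ell(u,y)=(u-y)^2$. We set $\mathcal G=\{\pm1\}$, $H=2$, and $(a_1,a_2)=(1,-1)$.
- **Classification.** Here $H\ge2$, $\mathcal Y=\{u\in\mathbb R^H:\sum_cu_c=0\}$, the labels lie in $[H]$, and $\ell(u,y)=\log\sum_ce^{u_c}-u_y$. The group $\mathcal G$ consists of all permutations of $[H]$, and $a_c=(e_c-\mathbf 1/H)/\sqrt{1-1/H}$. The gradient of $\ell$ lies in $\mathcal Y$, so no projection is needed to keep output weights in $\mathcal Y$.

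In both settings, $\ell$ is convex and nonnegative, and for all $U\in\mathcal G$,

$$\ell(Uu,Uy)=\ell(u,y),\qquad \|\nabla\ell(0,y)\|\le2,\qquad \nabla^2\ell\preceq2I,\qquad \|\nabla\ell\|^2\le4\ell. \tag{2.1}$$

On $\mathcal Y$ we also have

$$\sum_{U\in\mathcal G}U=0,\qquad \sum_{c}a_c=0,\qquad \frac1H\sum_ca_ca_c^\top=\frac{I}{H-1}. \tag{2.2}$$

For $h\in\mathcal Y^N$, the support risk is $R_i^S(h)=|S_i|^{-1}\sum_{j\in S_i}\ell(h_j,y_{ij})$. The query risk $R_i^Q$ is defined in the same way.

**Assumption 2.1 (Closure under Relabeling).** For every $U\in\mathcal G$, applying $U$ to all labels permutes the list of subtasks.

We write $Ui$ for the relabeled version of subtask $i$.

### 2.2 Neural Network

The parameter $\theta$ consists of $m$ neurons $\theta^{(r)}=(\mathbf b_r,w_r)\in\mathcal Y\times\mathbb R^d$. The output on $x_j$ is

$$f_j(\theta)=\frac1{\sqrt m}\sum_{r=1}^m\mathbf b_r\,\sigma(w_r^\top x_j).$$

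We take $m$ divisible by $H$ and split the neurons into blocks of size $H$. At the initialization $\theta_0$, the neurons of a block share one vector $w\sim N(0,I_d/d)$, drawn independently across blocks, and have the output weights $a_1,\dots,a_H$. For regression, this is the initialization of Wang, Cai, Yang and Wang (2020).

Fix $\eta>0$ and $\beta\in\{0,1\}$. The parameter $\theta^i$ adapted to subtask $i$ is given by

$$w_r^i=w_r-\eta\nabla_{w_r}R_i^S(f(\theta)),\qquad \mathbf b_r^i=\mathbf b_r-\beta\eta\nabla_{\mathbf b_r}R_i^S(f(\theta)).$$

The choice $\beta=1$ is the inner step of Finn et al. (2017). The choice $\beta=0$ is that of Wang, Cai, Yang and Wang (2020). The meta-objective and the algorithm are

$$L(\theta)=\mathbb E_i\,R_i^Q\bigl(f(\theta^i)\bigr),\qquad \theta_{t+1}=\theta_t-\alpha\nabla L(\theta_t). \tag{2.3}$$

Unlike the latter paper, we train both layers at the outer level. Gradients are those of backpropagation, with $\sigma'(u)=\mathbb 1\{u>0\}$ and $\sigma''=0$. They are the true gradients wherever no preactivation vanishes before or after adaptation.

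Since $L\ge0$, any upper bound on $L$ also bounds the optimality gap over the entire parameter space.

## 3 Meta-Regression

We begin with the squared loss and the same risk at both levels.

### 3.1 Problem Setup

**Assumption 3.1 (Regression Data).** We have $S_i=Q_i$ and $|S_i|=k$ for all $i$. The last coordinate of every input equals $1/\sqrt2$.

The constant coordinate supplies a bias. The sets $S_i$ may overlap in any way, and their labels may conflict in any way. Let $\Delta=\min_{j\ne l}\|x_j-x_l\|$, and define

$$p=\tfrac16(2N)^{-64/\Delta^4},\qquad A=1+\frac{Nk}{\eta},\qquad B=6+2A\log\frac{96A}{p},\qquad \bar\Lambda=\frac{24B}{p}.$$

### 3.2 Theoretical Results

**Theorem 3.2 (Global Convergence for Regression).** Suppose that Assumptions 2.1 and 3.1 hold. Let $\delta\in(0,1)$, $0<\alpha\le1/(16B)$, and

$$m\ge64\,d\,\eta^2\bar\Lambda^4+3\bar\Lambda^2\log(2N/\delta).$$

With probability at least $1-\delta$, the iterates in (2.3) satisfy

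$$\sum_{t=0}^\infty L(\theta_t)\le\frac{Bm}{2\alpha}.$$

In particular, $L(\theta_t)\to0=\inf_\theta L(\theta)$.

*Proof.* The proof is in §A.1. ∎

The width depends neither on the target accuracy nor on the number of subtasks. For fixed $\Delta$, it is polynomial in $N$, $d$, $\eta$, and $1/\eta$. Every inner stepsize is allowed.

An arbitrary list of regression subtasks satisfies Assumption 2.1 once we append a copy of each subtask with negated labels. The original meta-objective is at most twice the augmented one. Hence MAML with this augmentation also converges to the global optimum of the original meta-objective.

## 4 Few-Shot Classification

We now allow the queries to be held out, so that fitting the support set is no longer enough.

### 4.1 Problem Setup

The inputs are partitioned into at least $H$ classes, each with at least two elements.

**Assumption 4.1 (Episodes).** Each subtask selects $H$ classes and gives them distinct labels. Its support and query sets lie in the union of these classes, and its support set meets each of them. For all $j\ne l$, some subtask has $j\in Q_i$ and $l\in S_i$.

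The list of all $H$-way $k$-shot episodes, with disjoint support and query sets, satisfies Assumptions 2.1 and 4.1 whenever every class has more than $k$ inputs. The function $L$ is then the usual episodic training objective.

**Assumption 4.2 (Inputs).**

(a) We have $x_j^\top x_l>0$ for all $j,l$.

(b) Any $\min\{N,d\}$ inputs are linearly independent.

(c) For any two inputs of the same class, some linear function is positive on both and negative on all inputs of the other classes.

The classes need not be linearly separable. For example, let $x_j=(\tilde x_j,1)/\sqrt2$ with $|\tilde x_j^\top\tilde x_l|\le1/4$ for $j\neq l$. Then (a) holds, and the vector $(\tilde x_j+\tilde x_l,-5/8)$ verifies (c) for every partition into classes. Assumption 4.2 therefore holds with high probability for uniformly random unit vectors $\tilde x_j$ when $d$ is large and $N\le e^{c_0d}$, where $c_0>0$ is an absolute constant.

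### 4.2 Theoretical Results

**Theorem 4.3 (Global Optimality for Few-Shot Classification).** Under Assumptions 2.1, 4.1, and 4.2, there is a constant $C$, depending only on the data and $\eta$, with the following property. Fix $\delta\in(0,1/2]$, set $B=C\log^2(1/\delta)$, and fix $0<\alpha\le1/(16B)$. Let $T=\lceil Bm/(2\alpha\delta)\rceil$. With probability tending to one as $m\to\infty$,

$$\frac1T\sum_{t=0}^{T-1}L(\theta_t)\le\delta.$$

*Proof.* The proof is in §A.2. ∎

Thus some iterate is within $\delta$ of the global optimum. In contrast to Theorem 3.2, we do not obtain a polynomial bound on the required width.

Both theorems concern the training objective on finitely many inputs, with one inner step and full meta-gradients. They make no claim about continuous input distributions, unseen subtasks, or reinforcement learning.

## 5 Suboptimality of the Lazy Regime

Let $\zeta_i=\eta\nabla R_i^S(0)$. Define the initial tangent kernel and its meta-objective value by

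$$(K_\infty)_{jl}=\mathbb E_{w\sim N(0,I_d/d)}\Bigl[\frac{\sigma'(w^\top x_j)\sigma'(w^\top x_l)\,x_j^\top x_l}{H-1}+\beta\,\sigma(w^\top x_j)\sigma(w^\top x_l)\Bigr],$$

$$L_{\rm lazy}=\mathbb E_i\,R_i^Q(-K_\infty\zeta_i).$$

**Theorem 5.1 (Lower Bounds on Distance and Time).** Under Assumption 2.1, for every $\delta>0$ there are $c_1,c_2>0$, independent of $m$, such that the following hold with probability tending to one as $m\to\infty$.

(a) Every $\theta$ with $\|\theta-\theta_0\|\le c_1\sqrt m$ satisfies $L(\theta)\ge L_{\rm lazy}-\delta$.

(b) For every $\alpha\in(0,1]$, the iterates in (2.3) remain in this ball for all $t\le c_2m/\alpha$.

*Proof.* The proof is in §A.3. ∎

In classification, $L_{\rm lazy}$ is always positive. In the setting of Section 3, it vanishes only if every nonzero label vector is an eigenvector of the corresponding submatrix of $K_\infty$, with eigenvalue $k/(2\eta)$. Unless all labels are zero, this happens for at most one value of $\eta$.

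Apart from these exceptions, every stationary point in the lazy regime has an optimality gap that stays bounded away from zero as $m$ grows. Moreover, the factor $m/\alpha$ in Theorems 3.2 and 4.3 cannot be improved.

## A Proofs of Main Results

Throughout the appendices, Assumption 2.1 holds and $\varepsilon\eta\le1/5$. The latter follows from the width condition of Theorem 3.2, and holds for large $m$ in the other two theorems. We write

$$M=\|\theta\|^2/m,\qquad h_i=f(\theta^i),\qquad q_i=\nabla R_i^Q(h_i),$$

and let $M_t$ be the value of $M$ at $\theta_t$. By (2.1), $\|\zeta_i\|_1\le2\eta$ and $\mathbb E_i\|q_i\|_1\le2\sqrt L$.

**Lemma A.1 (Structure of the Iterates).** At every iterate, the neurons of a block share one vector $w$ and have output weights $ba_1,\dots,ba_H$ for a scalar $b$. Moreover, $f(\theta)=0$ and $q_{Ui}=Uq_i$.

For a neuron $(\mathbf b,w)=(ba,w)$ with $a\in\{a_1,\dots,a_H\}$, set

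$$V_i=\sum_j\sigma'(w^\top x_j)\,x_j\zeta_{ij}^\top,\quad Z_i=\sum_j\sigma'(x_j^\top w^i)\,x_jq_{ij}^\top,\quad v_i=V_ia,\quad z_i=Z_ia.$$

Then $w^i=w-\varepsilon bv_i$, and the next iterate is given by

$$\begin{aligned}
b_+&=b-\alpha\varepsilon\,\mathbb E_i\bigl[z_i^\top w-2\varepsilon b\,z_i^\top v_i+\beta\varepsilon^2v_i^\top Z_iV_i^\top w\bigr],\\
w_+&=w-\alpha\varepsilon\,\mathbb E_i\bigl[bz_i-\beta\varepsilon(Z_iV_i^\top+V_iZ_i^\top)w+\beta\varepsilon^2b\,V_iZ_i^\top v_i\bigr].
\end{aligned}\tag{A.1}$$

Writing $\nabla_r$ for the gradient in $\theta^{(r)}$, we have

$$\|\nabla_rL\|\le2\varepsilon\|\theta^{(r)}\|\,\mathbb E_i\|q_i\|_1,\qquad |\langle\theta^{(r)},\nabla_rL\rangle|\le6\varepsilon^2\eta\|\theta^{(r)}\|^2\,\mathbb E_i\|q_i\|_1, \tag{A.2}$$

$$\langle\theta,\nabla L\rangle=2\mathbb E_i\langle q_i,h_i\rangle,\quad \|\nabla L\|^2\le16ML,\quad \|h_{ij}\|\le3\eta M,\quad \|q_i\|_1\le2+6\eta M. \tag{A.3}$$

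*Proof.* The proof is in §B.1. ∎

For $P\subseteq[N]$, let $K_P$ be the matrix with entries $\mathbb 1\{j,l\in P\}\,x_j^\top x_l$. With $q_i$ evaluated at $\theta_t$, define

$$g_P(t)=\frac{\mathbb E_i\langle q_i,K_P\zeta_i\rangle}{H-1},\qquad \Lambda_P(t)=\prod_{s<t}\bigl(1+2\alpha\varepsilon^2g_P(s)\bigr).$$

By relabeling symmetry, the left side below is the same for every $a\in\{a_1,\dots,a_H\}$. Averaging over $a$ and using (2.2) gives

$$\mathbb E_i\sum_{j,l\in P}(a^\top q_{ij})(a^\top\zeta_{il})\,x_j^\top x_l=g_P. \tag{A.4}$$

A vector $w$ has *pattern* $P$ if $w^\top x_j$ is positive for $j\in P$ and negative for $j\notin P$. A neuron is *stable* if $w$ and all the adapted vectors $w^i$ have the same pattern $P$. For a stable neuron, $\mathbb E_iz_i=0$ and $\mathbb E_iz_i^\top v_i=g_P$.

For nonnegative weights $\nu=(\nu_P)_P$, let $|\nu|=\sum_P\nu_P$ and

$$\mathcal E(\nu)=\mathbb E_i\,R_i^Q\Bigl(-\frac1{H-1}\sum_P\nu_PK_P\zeta_i\Bigr).$$

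**Lemma A.2 (Regret against Surviving Patterns).** Suppose that $M_0\le3$, $\bar\Lambda\ge1$, $\alpha\le1/(16B)$, and

$$3+2|\nu|\log(2\bar\Lambda)+4\alpha\varepsilon^2T\,\mathcal E(\nu)\le B. \tag{A.5}$$

Then $1+2\alpha\varepsilon^2g_P(s)\in[1/2,3/2]$ whenever $M_s\le B$. Suppose in addition that, for all $t\le T$ and all $P$ with $\nu_P>0$,

$$\max_{s\le t}M_s\le B\ \text{ and }\ \max_{s<t}\Lambda_P(s)\le\bar\Lambda\quad\Longrightarrow\quad\Lambda_P(t)\le\bar\Lambda. \tag{A.6}$$

Then $\sum_{t<T}L(\theta_t)\le Bm/(2\alpha)$.

*Proof.* The proof is in §B.2. ∎

### A.1 Proof of Theorem 3.2

**Comparator.** Let $\nu_{\{j\}}=k/(2\eta)$ for all $j$, and let all other weights be zero. Since $\zeta_{ij}=-2\eta y_{ij}/k$ on $S_i$, we have $\mathcal E(\nu)=0$. Also $2|\nu|\le A$, and

$$3+A\log(2\bar\Lambda)=3+A\log\frac{96A}p+A\log\frac B{2A}\le\frac B2+\frac B2.$$

Thus (A.5) holds for every $T$.

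**Initialization.** Fix $j$. For a block with initial vector $w$, write $\sqrt d\,w=ux_j+\xi$ with $\xi\perp x_j$. Call the block a *$j$-detector* if

$$\frac1{4\bar\Lambda}<u\le\frac1{2\bar\Lambda},\qquad \xi^\top x_l\le-1\quad\text{for all }l\ne j.$$

The two events are independent, and the first has probability at least $1/(12\bar\Lambda)$.

For the second, let $e$ be $x_j$ with its last coordinate negated. Then $e^\top x_l=-\|x_j-x_l\|^2/2$. Hence $e\perp x_j$, and $e^\top x_l\le-\Delta^2/2$ for $l\ne j$. Put $\tau=\sqrt{2\log(2N)}\geq1$ and $s=4\tau/\Delta^2\ge1$. With probability at least $1/2$, the component of $\xi$ orthogonal to $e$ has inner product at most $\tau$ with every input. Independently, $\xi^\top e\ge s$ with probability at least $(2\pi)^{-1/2}\exp(-2s^2)$. When both occur, $\xi^\top x_l\le-\tau$ for all $l\neq j$. So the second event has probability at least $p$.

There are $m/2$ independent blocks. By the Chernoff bound, the $j$-detectors make up a fraction at least $p/(24\bar\Lambda)$ of them, except with probability

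$$\exp\bigl(-mp/(192\bar\Lambda)\bigr)\le\exp\bigl(-m/(3\bar\Lambda^2)\bigr)\le\delta/(2N).$$

A chi-square tail bound gives $M_0\le3$, except with probability $e^{-m/14}\le\delta/2$. We work on the intersection of these events over all $j$.

**Survival.** Write $g=g_{\{j\}}$ and $\Lambda=\Lambda_{\{j\}}$. Consider a stable neuron with pattern $\{j\}$. The first and last terms in each bracket of (A.1) change sign when the labels are negated, so they average to zero. What remains is the exact update

$$b_+=(1+2\alpha\varepsilon^2g)\,b,\qquad w_+=w+2\alpha\beta\varepsilon^2g\,(w^\top x_j)\,x_j. \tag{A.7}$$

Assume the premise of (A.6). We claim that every $j$-detector satisfies, for all $s\le t$,

$$b(s)=\Lambda(s),\qquad \sqrt d\,w(s)=\Lambda(s)^\beta u\,x_j+\xi. \tag{A.8}$$

This holds at $s=0$. Suppose that it holds at some $s<t$, so that $0<\Lambda(s)\le\bar\Lambda$. Then

$$\sqrt d\,w^\top x_j>\frac{\Lambda(s)^\beta}{4\bar\Lambda},\qquad \sqrt d\,w^\top x_l\le-\frac12\quad(l\ne j).$$

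By the width condition, the inner step changes each of these quantities by at most

$$2\sqrt d\,\varepsilon\eta\,\Lambda(s)\le\frac{\Lambda(s)}{4\bar\Lambda^2}\le\min\Bigl\{\frac{\Lambda(s)^\beta}{4\bar\Lambda},\frac14\Bigr\}.$$

The neuron is therefore stable, and (A.7) gives (A.8) at $s+1$.

Counting only the output weights of the $j$-detectors, we obtain

$$\frac p{24\bar\Lambda}\,\Lambda(t)^2\le M_t\le B.$$

Since $\bar\Lambda=24B/p$, this gives $\Lambda(t)\le\bar\Lambda$, which proves (A.6). Lemma A.2 now applies for every $T$. ∎

### A.2 Proof of Theorem 4.3

Call $P\subseteq[N]$ *pure* if it is the pattern of some vector and is contained in one class. Let $\mathcal P$ be the family of pure sets that are maximal under inclusion. By Assumption 4.2(c) and a small perturbation, any two inputs of the same class lie in a common member of $\mathcal P$. In particular, every member has at least two elements.

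For $P\in\mathcal P$, let $s_j=1$ for $j\in P$ and $s_j=-1$ otherwise. Fix a unit vector $e_P$ and $\gamma_P>0$ such that $s_je_P^\top x_j\ge\gamma_P$ for all $j$.

**Lemma A.3 (Locking of Maximal Pure Patterns).** There is $\alpha_0>0$, depending only on the data and $\eta$, with the following property. Fix $\alpha\le\alpha_0$, $B$, and $C_0$, and let $m$ be sufficiently large. Suppose that $t\le C_0m$ and that $M_s\le B$ for all $s<t$. Then, for every $P\in\mathcal P$, every block with $\|w(0)-e_P\|\le\gamma_P/2$ keeps the pattern $P$ up to time $t$ and satisfies

$$b(t)^2\ge\Lambda_P(t)^2/2.$$

*Proof.* The proof is in §B.3. ∎

Each ball in Lemma A.3 has positive Gaussian measure. Hence there is $p_0\in(0,1)$ such that, with probability tending to one, $M_0\le3$ and each of these balls contains at least a fraction $p_0$ of the initial blocks. On this event, the premise of (A.6) implies $p_0\Lambda_P(t)^2/2\le M_t\le B$, provided that $\alpha\le\alpha_0$ and $m$ is large. Thus (A.6) holds with $\bar\Lambda=\sqrt{2B/p_0}$.

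Let $\nu_P=\kappa$ for $P\in\mathcal P$, and let all other weights be zero. For $l\in S_i$, we have

$$\zeta_{il}=-\frac{\eta\sqrt{1-1/H}}{|S_i|}\,a_{y_{il}}. \tag{A.9}$$

By purity, the output of the comparator at a query $j\in Q_i$ is

$$\frac{\kappa\eta\sqrt{1-1/H}}{(H-1)|S_i|}\Bigl(\sum_{P\in\mathcal P:\,j\in P}\ \sum_{l\in P\cap S_i}x_j^\top x_l\Bigr)a_{y_{ij}}.$$

The double sum is nonempty because $S_i$ meets the class of $j$, and its terms are positive. Hence $\mathcal E(\nu)$ decays exponentially in $\kappa$. We may therefore choose $\kappa$ so that $\mathcal E(\nu)\le\delta/8$ and $|\nu|\le C_1\log(1/\delta)$, where $C_1$ depends only on the data and $\eta$.

Take $C$ so large that, for every $\delta\le1/2$, the number $B=C\log^2(1/\delta)$ satisfies

$$3+2|\nu|\log(2\bar\Lambda)\le B/2,\qquad 1/(16B)\le\alpha_0.$$

Since $\alpha\varepsilon^2T\le B/\delta$, we also have $4\alpha\varepsilon^2T\mathcal E(\nu)\le B/2$. Thus (A.5) holds, and Lemma A.2 gives

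$$\sum_{t<T}L(\theta_t)\le\frac{Bm}{2\alpha}\le\delta T.\qquad\blacksquare$$

### A.3 Proof of Theorem 5.1

We work on the event $M_0\le3$.

**Part (a).** Let $Df$ be the backpropagation Jacobian, and let $\Pi$ multiply the output-weight coordinates by $\beta$. For $\zeta\in\mathcal Y^N$, write $\theta[\zeta]=\theta-\Pi Df(\theta)^\top\zeta$.

Suppose that $\|\theta-\theta_0\|\le\rho\sqrt m$ with $\rho\le1$. Then $\|Df_j(\theta)\|\le\sqrt M\le3$. A neuron can change its activation at $x_j$ only if its initial preactivation has magnitude at most $\tau$, or if it has moved by at least $\tau$. Thus, for every $\tau>0$,

$$\|Df_j(\theta)-Df_j(\theta_0)\|^2\le2\rho^2+\frac{2\rho^2}{\tau^2}+\frac2m\,\#\{r:|w_r(0)^\top x_j|\le\tau\}.$$

By (2.2) and the law of large numbers, $Df(\theta_0)\Pi Df(\theta_0)^\top\to K_\infty$. Given $\delta'>0$, choose first $\tau$ and then $\rho$ small. With probability tending to one,

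$$\|Df(\theta')\Pi Df(\theta)^\top-K_\infty\|\le\delta' \tag{A.10}$$

for all $\theta,\theta'$ within $\rho\sqrt m$ of $\theta_0$.

Now let $\|\theta-\theta_0\|\le c_1\sqrt m$, and put $\chi_i=\eta\nabla R_i^S(f(\theta))-\zeta_i$. For both losses, $\nabla\ell(u,y)-\nabla\ell(0,y)$ does not depend on $y$. Hence $\chi_{Ui}=\chi_i$ and $\theta^{Ui}=\theta[\chi_i+U\zeta_i]$.

Since $f(\theta_0)=0$, we have $\|\chi_i\|_1\le6\eta c_1\sqrt m$. For small $c_1$ and large $m$, the segment $\theta[\chi_i+sU\zeta_i]$, $s\in[0,1]$, therefore lies within $\rho\sqrt m$ of $\theta_0$. Integrating along it and using (A.10) gives

$$h_{Ui}=f(\theta[\chi_i])-UK_\infty\zeta_i+O(\delta').$$

Apply $U^{-1}$ and average over $\mathcal G$. The first term vanishes by (2.2). Assumption 2.1 and Jensen's inequality then yield

$$L(\theta)=\mathbb E_i\frac1{|\mathcal G|}\sum_UR_i^Q(U^{-1}h_{Ui})\ge\mathbb E_i\,R_i^Q\bigl(-K_\infty\zeta_i+O(\delta')\bigr).$$

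For small $\delta'$, the right side is at least $L_{\rm lazy}-\delta$.

**Part (b).** While $M\le6$, inequalities (A.2) and (A.3) show that one iteration multiplies each $\|\theta^{(r)}\|^2$ by at most $1+O(\alpha\varepsilon^2)$. Hence, for small $c_2$, every squared neuron norm stays below twice its initial value for $t\le c_2m/\alpha$.

Call neuron $r$ *good* if $|w_r(0)^\top x_j|\ge\tau\|\theta_0^{(r)}\|$ for all $j$. For large $m$, a good neuron is stable as long as it has moved by at most $\tau\|\theta_0^{(r)}\|/2$. While it is stable, $\mathbb E_iz_i=0$, so by (A.1) it moves by $O(\alpha\varepsilon^2)\|\theta_0^{(r)}\|$ per iteration. If $c_2$ is small relative to $\tau$, it thus remains stable and moves by $O(c_2)\|\theta_0^{(r)}\|$ in total.

Every other neuron moves by at most $3\|\theta_0^{(r)}\|$. Therefore

$$\frac1m\|\theta_t-\theta_0\|^2\le O(c_2^2)+\frac9m\sum_{r\text{ not good}}\|\theta_0^{(r)}\|^2.$$

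By the law of large numbers, the last term converges to a limit that tends to zero with $\tau$. Choosing first $\tau$ and then $c_2$ small completes the proof. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma A.1

For $U\in\mathcal G$, consider the orthogonal map that applies $U$ to every output weight and then permutes each block so that $\theta_0$ is fixed. By Assumption 2.1, this map preserves $L$. It only permutes the preactivations among neurons and subtasks, so it also commutes with the backpropagation gradient. Hence all iterates are fixed by all these maps.

At a common fixed point, the neurons of a block share their first-layer weight. The output weight of the $c$-th neuron is fixed by the stabilizer of $a_c$, so it is a multiple of $a_c$, and the multiple is the same throughout the block. Then (2.2) gives $f(\theta)=0$. Equivariance gives $h_{Ui}=Uh_i$ and $q_{Ui}=Uq_i$. In particular, $\mathbb E_iq_i=0$.

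Because $f(\theta)=0$, the inner step is

$$w^i=w-\varepsilon V_i\mathbf b,\qquad \mathbf b^i=\mathbf b-\beta\varepsilon V_i^\top w. \tag{B.1}$$

The chain rule for $\nabla L$ has one term that passes through the argument of $\nabla R_i^S(f(\theta))$. This term has the form $Df(\theta)^\top\psi$, where $\psi\in\mathcal Y^N$ is an average over the subtasks. By equivariance, $U\psi=\psi$ for all $U$, so $\psi=0$.

Consequently, $\nabla_rL$ is the gradient of the quadratic form

$$(\mathbf b,w)\longmapsto\varepsilon\,\mathbb E_i\,(w-\varepsilon V_i\mathbf b)^\top Z_i(\mathbf b-\beta\varepsilon V_i^\top w), \tag{B.2}$$

with $V_i$ and $Z_i$ held fixed. Its $\mathbf b$-component is parallel to $a$ by the symmetry above. Substituting $\mathbf b=ba$ and differentiating gives (A.1).

We have $\|V_i\|\le2\eta$ and $\|Z_i\|\le\|q_i\|_1$. The linear map (B.1) has norm at most $1+2\varepsilon\eta\le\sqrt2$. This proves the first bound in (A.2). Squaring and summing over $r$ gives $\|\nabla L\|^2\le16ML$.

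Euler's identity for (B.2) reads

$$\langle\theta^{(r)},\nabla_rL\rangle=2\varepsilon\,\mathbb E_i\sum_jq_{ij}^\top\mathbf b^i\,\sigma(x_j^\top w^i). \tag{B.3}$$

Summing over $r$ gives the identity in (A.3).

The inner step moves the neuron by at most $2\varepsilon\eta\|\theta^{(r)}\|$. The map $(\mathbf b,w)\mapsto\mathbf b\,\sigma(w^\top x_j)$ is $R$-Lipschitz on the ball of radius $R$. Hence

$$\|\mathbf b^i\sigma(x_j^\top w^i)-\mathbf b\,\sigma(x_j^\top w)\|\le3\varepsilon\eta\|\theta^{(r)}\|^2.$$

Together with (B.3) and $\mathbb E_iq_i=0$, this proves the second bound in (A.2). Summing over $r$ and using $f(\theta)=0$ gives $\|h_{ij}\|\le3\eta M$. The bound on $\|q_i\|_1$ then follows from (2.1). ∎

### B.2 Proof of Lemma A.2

Condition (A.5) implies $B\ge3$ and $|\nu|\le B$. Suppose that $M_s\le B$, and set $u_P=2\alpha\varepsilon^2g_P(s)$. Since $|g_P|\le2\eta\,\mathbb E_i\|q_i\|_1$, we have

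$$|u_P|\le4\alpha\varepsilon^2\eta(2+6\eta B)\le\tfrac12,\qquad u_P^2\le64\alpha^2\varepsilon^4\eta^2L(\theta_s).$$

The first inequality proves the first claim.

By convexity of $R_i^Q$,

$$\mathbb E_i\langle q_i,h_i\rangle\ge L(\theta_s)-\mathcal E(\nu)-\sum_P\nu_Pg_P(s).$$

Expanding $\|\theta_s-\alpha\nabla L(\theta_s)\|^2$ and using (A.3), we obtain

$$M_{s+1}\le M_s-4\alpha\varepsilon^2\bigl(L(\theta_s)-\mathcal E(\nu)\bigr)+2\sum_P\nu_Pu_P+16\alpha^2\varepsilon^2B\,L(\theta_s).$$

The last term is at most $\alpha\varepsilon^2L(\theta_s)$. Moreover, $u_P\le\log(1+u_P)+u_P^2$, and

$$2\sum_P\nu_Pu_P^2\le128\,(\alpha|\nu|)(\varepsilon\eta)^2\,\alpha\varepsilon^2L(\theta_s)\le\alpha\varepsilon^2L(\theta_s).$$

It follows that

$$M_{s+1}+2\alpha\varepsilon^2L(\theta_s)\le M_s+4\alpha\varepsilon^2\mathcal E(\nu)+2\sum_P\nu_P\log(1+u_P). \tag{B.4}$$

We now show by induction on $t\le T$ that $M_t\le B$, and that $\Lambda_P(t)\le\bar\Lambda$ whenever $\nu_P>0$. Both hold at $t=0$. If they hold at all earlier times, then $\Lambda_P(t)\le2\bar\Lambda$, and summing (B.4) gives

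$$M_t+2\alpha\varepsilon^2\sum_{s<t}L(\theta_s)\le3+4\alpha\varepsilon^2T\mathcal E(\nu)+2|\nu|\log(2\bar\Lambda)\le B.$$

Thus $M_t\le B$, and (A.6) gives $\Lambda_P(t)\le\bar\Lambda$. The same display at $t=T$ is the desired bound. ∎

### B.3 Proof of Lemma A.3

Fix $P\in\mathcal P$, and write $e=e_P$ and $\gamma=\gamma_P$. Call an input *idle* if it belongs to the class of $P$ but not to $P$. Let $\mathcal J$ be the set of indices that are not idle. Implicit constants may depend on the data, $\eta$, $\alpha$, $B$, and $C_0$, but not on $m$ or on the block.

**Step 1: Idle inputs are far from activation.** We claim that there is $\kappa_0>0$ such that

$$s_lw^\top x_l\ge0\ \text{ for all }l\quad\Longrightarrow\quad w^\top x_j\le-\kappa_0\|w\|\ \text{ for all idle }j. \tag{B.5}$$

Otherwise, compactness gives a unit vector $w$ in this closed cone and an idle $j$ with $w^\top x_j=0$. By Assumption 4.2(b), the inputs orthogonal to $w$ are linearly independent. A small perturbation of $w$ can therefore give them any signs. In particular, $P\cup\{j\}$ is a pattern, which contradicts the maximality of $P$.

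**Step 2: The gradient at the kinks is a perceptron update.** Consider a neuron $(ba_c,w)$ with $b>0$, and put $u=w/(\varepsilon b)$. Suppose that $M\le B$, that $u$ has pattern $P$, and that

$$\varepsilon^{-1/2}\le\|u\|\le\varepsilon^{-2}. \tag{B.6}$$

We have $w^i=\varepsilon b(u-v_i)$ with $\|v_i\|\le2\eta$. By (B.5), for large $m$, idle inputs are inactive after every adaptation.

Group together the subtasks that are relabelings of one another. Within each group, the vectors $q_{ij}$ sum to zero for every $j$. If $S_i\cap P=\emptyset$, then $v_i=0$, and the group of $i$ contributes nothing to $\mathbb E_iz_i$.

For the remaining subtasks, define

$$\bar v_i=\frac{\eta\sqrt{1-1/H}}{|S_i|}\sum_{l\in S_i\cap P}x_l,\qquad \omega_{ij}=\bar v_i^\top x_j.$$

These quantities are constant on each group, and $\omega_{ij}>0$ by Assumption 4.2(a). Let $\mathcal I$ be the set of these subtasks in which the class of $P$ has label $c$. By (A.9), $v_i=-\bar v_i$ for $i\in\mathcal I$, and $v_i=\bar v_i/(H-1)$ for the other members of the same groups.

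For $i\in\mathcal I$ and $j\in Q_i$,

$$a_c^\top q_{ij}=\frac{\operatorname{softmax}(h_{ij})_c-\mathbb 1\{y_{ij}=c\}}{|Q_i|\sqrt{1-1/H}}.$$

If $j\in\mathcal J$, this number has sign $-s_j$. Its magnitude is bounded below independently of $m$, because $\|h_{ij}\|\le3\eta B$. Using the zero sum within each group, we find

$$-\mathbb E_iz_i=\sum_{j\in\mathcal J}\mu_js_jx_j=:F,\qquad \mu_j=\frac1n\sum_{i\in\mathcal I}|a_c^\top q_{ij}|\;\mathbb 1\Bigl\{-\omega_{ij}<u^\top x_j\le\frac{\omega_{ij}}{H-1}\Bigr\}.$$

Put $|\mu|=\sum_{j\in\mathcal J}\mu_j$. For the cross-entropy loss, $\|q_i\|_1\le2$. Since $|\mathcal I|\le n/H$, we have $\|F\|\le|\mu|\le1$.

An adapted activation differs from the unadapted one only when the indicator in $\mu_j$ equals one. The same grouping and (A.4) therefore give

$$\mathbb E_iz_i^\top v_i=g_P+O(|\mu|). \tag{B.7}$$

For $j\in\mathcal J$, let $\Omega_j$ be the maximum of $\omega_{ij}$ over all $i\in\mathcal I$ with $j\in Q_i$, divided by $H-1$ if $j\in P$. Such an $i$ exists: apply Assumption 4.1 to $j$ and some $l\in P\setminus\{j\}$, and then relabel. Thus $\Omega_j>0$. There is $\mu_{\min}>0$, independent of $m$, such that

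$$\mu_j>0\ \Longrightarrow\ s_ju^\top x_j\le\Omega_j,\qquad\quad s_ju^\top x_j<\Omega_j\ \Longrightarrow\ \mu_j\ge\mu_{\min}. \tag{B.8}$$

In particular, $0\le F^\top u=O(|\mu|)$. Substituting into (A.1) and using (B.6) and (B.7), we obtain

$$\frac{b_+}b=1+2\alpha\varepsilon^2g_P+O\bigl(\varepsilon^2|\mu|+\varepsilon^4\|u\|\bigr),\qquad u_+=u+\alpha F+O(\varepsilon^2\|u\|). \tag{B.9}$$

**Step 3: The pattern is preserved.** Define

$$\mathcal Q=\{u':s_jx_j^\top u'\ge\Omega_j+\alpha\text{ for all }j\in\mathcal J\},\qquad D=\operatorname{dist}(u,\mathcal Q).$$

Let $\alpha_0$ be the minimum of $\gamma\Omega_j/2$ over all $P\in\mathcal P$ and $j\in\mathcal J$. We prove by induction up to time $t$ that $b>0$, that $u$ has pattern $P$, that (B.6) holds, and that $D\le2\alpha/\gamma$.

Initially, $b=1$, $\|u\|=\Theta(1/\varepsilon)$, and $s_ju^\top x_j\ge\gamma/(2\varepsilon)$ for all $j$. So all four properties hold for large $m$, with $D=0$.

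Suppose that they hold up to the current time. By (B.9), $b_+>0$. At each step so far,

$$\|u\|^2\le\|u+\alpha F\|^2\le\|u\|^2+O(1).$$

There are at most $C_0\varepsilon^{-2}$ steps, so iterating (B.9) gives $\|u\|=\Theta(1/\varepsilon)$ at all times up to and including the next one. This preserves (B.6). It also shows that the error term in $u_+$ is $O(\varepsilon)$.

Let $u^\circ$ be the projection of $u$ onto $\mathcal Q$. By (B.8), $s_jx_j^\top(u^\circ-u)\ge\alpha$ whenever $\mu_j>0$. Hence

$$\|u+\alpha F-u^\circ\|^2\le D^2-2\alpha^2|\mu|+\alpha^2|\mu|^2\le D^2-\alpha^2|\mu|.$$

There are two cases.

- If $D\le\alpha/\gamma$, then $D_+\le D+O(\varepsilon)\le2\alpha/\gamma$.
- If $D>\alpha/\gamma$, then $u+(\alpha/\gamma)e\notin\mathcal Q$. Hence $s_ju^\top x_j<\Omega_j$ for some $j\in\mathcal J$, and $|\mu|\ge\mu_{\min}$ by (B.8). Since $D\le2\alpha/\gamma$, we get $D_+\le D-\alpha\gamma\mu_{\min}/4+O(\varepsilon)\le D$.

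In both cases, $D_+\le2\alpha/\gamma$. For $j\in\mathcal J$, this gives

$$s_jx_j^\top u_+\ge\Omega_j+\alpha-2\alpha/\gamma>0.$$

For idle $j$, (B.5) gives $x_j^\top u_+\le-\kappa_0\|u\|+O(1)<0$. Thus $u_+$ has pattern $P$, which completes the induction.

**Step 4: The kinks barely affect the output weight.** Since $e^\top F\ge\gamma|\mu|$, equation (B.9) gives

$$e^\top u_+\ge e^\top u+\alpha\gamma|\mu|-O(\varepsilon).$$

Sum this over at most $C_0\varepsilon^{-2}$ steps and use $\|u\|=O(1/\varepsilon)$. We obtain $\sum_{s<t}|\mu(s)|=O(1/\varepsilon)$. The first equation in (B.9) now yields

$$\Bigl|\log\frac{b(t)}{\Lambda_P(t)}\Bigr|=O\Bigl(\varepsilon^2\sum_{s<t}|\mu(s)|+t\varepsilon^3\Bigr)=O(\varepsilon).$$

For large $m$, this implies $b(t)^2\ge\Lambda_P(t)^2/2$. ∎
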